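# Using Memory and Randomization to Reduce the Loss of Abstraction in Decision-Theoretic Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Boutilier and Dearden showed that ignoring propositions which cannot affect the relevant ones costs at most $\beta\delta/(1-\beta)$, where $\beta$ is the discount factor and $\delta$ is the largest variation of reward within an abstract state. We obtain smaller bounds for policies that still never observe the ignored propositions. With $m\ge2$ actions, randomization multiplies the bound by $(m-1)/(m-\beta)$ under the same hypotheses, and no smaller factor is possible.

The gain is much larger when the ignored variables have conditionally independent updates and their influence decays geometrically. A short memory of abstract states and actions then replaces the sum of their utilities by a multiple of the Euclidean norm, apart from a start-up cost and a term that shrinks geometrically with the memory. Take $N$ variables of equal additive utility, a fixed decay rate, fixed numbers of actions and abstract outcomes, and a horizon of at least $\sqrt N$. The guarantee then improves by a factor of order $\sqrt N$, while the abstract space grows only polynomially. We prove matching lower bounds for equal utilities, large $N$ and sufficiently slow decay and discounting. We also extend the upper bound to ignored variables that do affect the relevant ones.

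## 1 Introduction

Abstraction is a standard response to the size of the Markov decision processes (MDPs) that arise in planning. Boutilier and Dearden [4] select a set of relevant atoms, cluster the worlds that agree on them, and solve the resulting small MDP. Their main result, Theorem 4 of [4], bounds the loss by $H\delta$. Here $H=\beta/(1-\beta)$ is the effective horizon and $\delta$ is the *utility span* of the clusters.

When utility is additive, $\delta$ is the sum of the utilities of everything that was ignored. In a domain with many minor objectives this sum is large, and reducing it means retaining more atoms at exponential cost.

We spend the computation differently. The agent observes the same atoms as before, but it remembers its last few steps and may toss coins. This has two consequences.

First, under exactly the hypotheses of [4], a randomized policy loses at most $\frac{m-1}{m-\beta}H\delta$, and this constant is optimal (Theorem 3). The improvement is strict, although it is small when $\beta$ is near 1.

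Second, memory changes the order of the bound. Suppose the ignored variables have conditionally independent updates, and their influence contracts by a factor $\rho\le1$ at each step (Section 3). Let $u_i$ be the largest effect of variable $i$ on reward, and put $\lambda=\beta\rho/(1-\beta\rho)$. Our main result (Theorem 5) is that a deterministic policy remembering $d$ steps loses at most
$$\big(\lambda+(\beta\rho)^dH\big)\|u\|_1+H\Lambda\|u\|_2\sqrt{\tfrac12\ln m}.$$
Here $\Lambda=\lambda$ in general, and $\Lambda=\sqrt\lambda$ if the ignored variables do not influence one another. For additive utility the bound of [4] is $H\|u\|_1$. For equal weights, $\beta\rho\ge1/2$ and enough variables, the terms that remain as $d\to\infty$ are optimal within an absolute constant among policies that never observe the ignored variables (Theorem 6).

Section 2 reviews MDPs and earlier bounds. Section 3 describes the quantities that we read from the representation of a domain. Section 4 constructs the abstract model, proves the upper and lower bounds, and treats ignored variables that influence the relevant ones.

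## 2 Markov Decision Processes and Abstraction

An MDP has a finite set of worlds, $m\ge2$ actions, transition probabilities $Pr(w,a,w')$, a reward function $R$ and a discount factor $0<\beta<1$. A policy $\pi$ started at $w$ has value $V_\pi(w)=E\sum_{t\ge0}\beta^tR(w_t)$. We fix an optimal policy $\pi^*$ that is stationary and deterministic. The *loss* of $\pi$ at $w$ is $V_{\pi^*}(w)-V_\pi(w)$. Throughout, $H=\sum_{t\ge1}\beta^t$ and $t\wedge d=\min(t,d)$.

Write a world as $w=(s,y)$. The *cluster* $s$ gives the values of the relevant atoms, and $y$ gives the values of the rest. The construction in [4] makes the relevant set *closed*, meaning that the distribution of the next cluster does not depend on $y$. Hence
$$Pr\big((s,y),a,(s',y')\big)=P(s,a,s')\,Q_{s,a,s'}(y,y'),\tag{1}$$
where each $Q_{s,a,s'}$ is a stochastic matrix. We assume closure until Section 4.5. Let $n$ be the number of clusters, and let $b$ be the largest number of successors of a cluster under one action.

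The utility span is
$$\delta=\max_s\big[\max_yR(s,y)-\min_yR(s,y)\big].$$
The policy of [4] is optimal for the MDP on clusters in which each reward is the midpoint of its range.

Later work extended the bound $H\delta$ to clusters whose transition probabilities agree only approximately [1, 7, 8]. Lobel and Parr [13] found the tight bound on value prediction under reward and transition errors. These results charge every step for the worst discrepancy within a cluster, and none improves on $H\delta$ when (1) holds. Bounds in terms of average errors are also known [17], but their coefficients can grow exponentially with the number of variables.

The closest precedents for Theorem 5 come from mean-field control. Gast, Gaujal and Le Boudec [10] control many identical objects over a finite horizon through their expected behavior. Anand and Qu [3] let a controller observe $k$ randomly chosen identical agents at each step. They obtain loss of order $(1-\beta)^{-2}k^{-1/2}$, up to logarithms, with no decay assumption; see [2] for heterogeneous interactions. Our policies observe none of the ignored variables, these variables may all differ, and for fixed $\rho<1$ our bound is linear in the horizon.

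## 3 Representation of the Ignored Variables

Theorems 2 and 3 need only (1). The remaining results use the structure described here. We write $y=(y^1,\dots,y^N)$, where each variable is an ignored atom or a group of them.

### 3.1 Influence

We assume that each matrix $Q=Q_{s,a,s'}$ updates the variables independently:
$$Q(y,\bar y)=\prod_iQ^i(y,\bar y^i).$$
Atoms with correlated effects can be placed in one variable. Each factor may depend on all of $y$, and in any way on $s$, $a$ and $s'$. In particular, one action may change every variable at once.

**Definition** The *influence* $C_{ik}$ under $Q$ is the largest total variation distance between $Q^i(y,\cdot)$ and $Q^i(y',\cdot)$, over $y,y'$ that differ only in variable $k$. For $\rho\le1$, a domain has *persistence at most* $\rho$ if every $Q$ has the product form above and all row and column sums of its influence matrix are at most $\rho$. The domain is *uncoupled* if, in addition, each $Q^i$ depends on $y$ only through $y^i$.

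These are Dobrushin's interdependence coefficients [9]. We set
$$\lambda=\sum_{t\ge1}(\beta\rho)^t=\frac{\beta\rho}{1-\beta\rho}.$$
If $\rho<1$, then $\lambda\le\rho/(1-\rho)$ however long the horizon is.

As a running example, consider a delivery robot in a building with $N$ rooms. One atom per room records whether it is comfortable. These atoms change at random, with probabilities that depend on how the robot uses the doors and the heating. They do not affect deliveries. The domain is uncoupled if the rooms do not affect each other.

### 3.2 Utility

A function $f(y)$ has *sensitivity* $c=(c_1,\dots,c_N)$ if changing variable $i$ alone changes $f$ by at most $c_i$. Let $u$ be a sensitivity shared by all the functions $R(s,\cdot)$.

We do not require utility to be additive. In all cases $\delta\le\|u\|_1$. Equality holds when $R(s,y)=R_0(s)+\sum_iR_i(y^i)$ and $u_i$ is the range of $R_i$.

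**Proposition 1** *Suppose the persistence is at most $\rho$. If $f$ has sensitivity $c$, then $Qf$ has a sensitivity $c'$ with $\|c'\|_1\le\rho\|c\|_1$ and $\|c'\|_2\le\rho\|c\|_2$.*

*Proof.* Let $y$ and $y'$ differ only in variable $k$. Couple their updates so that variable $i$ differs with probability at most $C_{ik}$. This shows that $c'_k=\sum_iC_{ik}c_i$ is a sensitivity of $Qf$. The bound on row sums gives the first inequality. By Cauchy–Schwarz,
$$\sum_k(c'_k)^2\le\sum_k\Big(\sum_iC_{ik}\Big)\Big(\sum_iC_{ik}c_i^2\Big)\le\rho^2\|c\|_2^2.\qquad\square$$

## 4 Generating an Abstract Model with Memory

The recent abstract history tells the agent what the ignored variables are likely to be worth. We build a model that records this history and uses the resulting forecast as its reward. Finite windows are a familiar device for partially observable processes [11]. Our standard of comparison is stricter than the usual one there, because $\pi^*$ observes everything.

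### 4.1 The Window State Space

A *path* of length $j$ is a sequence $g=s_0a_0s_1\cdots a_{j-1}s_j$ for which
$$P(g)=\prod_{i<j}P(s_i,a_i,s_{i+1})>0.$$
An *abstract policy* chooses each action, possibly at random, as a function of the path traveled so far.

**Definition** The *window MDP of depth $d$* has the paths of length at most $d$ as its states. From a window ending in $s$, action $a$ appends $as'$ with probability $P(s,a,s')$. The oldest step is discarded if the length then exceeds $d$.

There are at most $2n(mb)^d$ windows. This number depends on neither $N$ nor $\beta$.

### 4.2 Abstract Utilities

For a path $g$ of length $j$, let $\nu_{y,g}$ be the law of the Markov chain $y_0=y,y_1,\dots,y_j$ whose successive transition matrices are $Q_{s_i,a_i,s_{i+1}}$.

**Definition** The *forecast* of $g$ from $y$ is $\mu(y,g)=E_{\nu_{y,g}}R(s_j,y_j)$. The reward $\widetilde R(g)$ of a window is the midpoint of the range of $\mu(\cdot,g)$. The *span at depth $j$*, written $\delta_j$, is the largest width of this range over paths of length $j$.

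Thus $\delta_0=\delta$, and depth 0 gives the abstract MDP of [4]. If the persistence is at most $\rho$, applying Proposition 1 $j$ times gives
$$\delta_j\le\rho^j\|u\|_1.\tag{2}$$

Under an abstract policy, forecasts are correct on average. The optimal policy can do better than its forecasts, since it chooses the path after seeing how the ignored variables turn out.

**Definition** Run $\pi^*$ for $j$ steps from $w=(s,y)$, and let $g$ be the resulting path. The *steering gain* is
$$\gamma_j=\max_wE\big[R(w_j)-\mu(y,g)\big].$$

Note that $\gamma_0=0$.

### 4.3 Abstract Policies and their Loss

We begin with a bound that holds in every domain satisfying (1). The parameter $T$ is the number of initial steps on which the policy may randomize. The case $d=T=0$ is Theorem 4 of [4].

**Theorem 2** *For every $d\ge0$ and $T\in\{0,1,\dots,\infty\}$ there is an abstract policy whose loss at every world is at most*
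$$\sum_{t\ge1}\beta^t\big(\delta_{t\wedge d}+\gamma_{t\wedge d}\big)-\sum_{t=1}^{T}(\beta/m)^t\,\delta_{t\wedge d}.$$
*It depends only on the window MDP and the spans. For $T=0$, any optimal policy of the window MDP will do.*

*Proof.* Fix the starting world $(s_0,y_0)$, and let $h$ range over paths from $s_0$.

*Policies as weights.* Describe an abstract policy by the products $x(h)$ of its action probabilities along $h$. These weights are nonnegative and $x(s_0)=1$. The weight $x(has')$ has the same value $x(ha)$ for all $s'$, and $\sum_ax(ha)=x(h)$. Conversely, all weights with these properties come from an abstract policy. They form a convex set $\mathcal X$, compact in the product topology. For each $t$,
$$\sum_{|h|=t}P(h)x(h)=1,\qquad\sum_{|h|=t}P(h)=m^t.\tag{3}$$

Under $x$, a trajectory with path $h$ and ignored values $y_0,\dots,y_t$ has probability $P(h)\,\nu_{y_0,h}(y_0,\dots,y_t)\,x(h)$. Under $\pi^*$, the last factor is replaced by the indicator $\chi$ that all actions on the trajectory agree with $\pi^*$.

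Put $z(h)=E_{\nu_{y_0,h}}\chi$. Then $z\in\mathcal X$, because
$$z(has')=E_{\nu_{y_0,h}}\big[\chi\cdot\mathbf 1\{\pi^*(s_t,y_t)=a\}\big].$$

*Replacing rewards by forecasts.* Fix $t\ge1$ and let $j=t\wedge d$. Let $g_t$ be the window at time $t$, and put $Z_t=\mu(y_{t-j},g_t)$. Under an abstract policy, the ignored values have law $\nu_{y_0,h}$ given $h$, so $E_xR(w_t)=E_xZ_t$. Under $\pi^*$, the Markov property at time $t-j$ gives $E_{\pi^*}R(w_t)\le E_{\pi^*}Z_t+\gamma_j$.

Write $\widetilde R(h)$ for the reward of the last window of $h$. We have $|Z_t-\widetilde R(h)|\le\delta_j/2$ and
$$E_{\nu_{y_0,h}}|\chi-x(h)|=z(h)+x(h)-2x(h)z(h).$$
Using (3),
$$\begin{aligned}E_{\pi^*}Z_t-E_xZ_t&=\sum_{|h|=t}P(h)\,E_{\nu_{y_0,h}}\big[(\chi-x(h))Z_t\big]\\&\le\sum_{|h|=t}P(h)\big(z(h)-x(h)\big)\widetilde R(h)+\delta_j\Big(1-\sum_{|h|=t}P(h)x(h)z(h)\Big).\end{aligned}$$

Define
$$U(x)=\sum_{t\ge1}\beta^t\sum_{|h|=t}P(h)x(h)\widetilde R(h),\qquad\langle x,z\rangle=\sum_{t=1}^T\beta^t\delta_{t\wedge d}\sum_{|h|=t}P(h)x(h)z(h).$$
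Sum over $t$, discarding the nonpositive terms in $x(h)z(h)$ with $t>T$. The loss of $x$ is at most
$$U(z)-U(x)-\langle x,z\rangle+\sum_{t\ge1}\beta^t(\delta_{t\wedge d}+\gamma_{t\wedge d}).\tag{4}$$

*Choosing the policy.* Let $x$ maximize $U(x)-\frac12\langle x,x\rangle$ over $\mathcal X$. The series converge uniformly, so a maximizer exists. It does not depend on $y_0$.

Differentiating along the segment from $x$ to $z$ gives $U(z)-U(x)\le\langle x,z-x\rangle$. The first three terms of (4) therefore sum to at most $-\langle x,x\rangle$. Finally, (3) and Cauchy–Schwarz give $\sum_{|h|=t}P(h)x(h)^2\ge m^{-t}$. $\square$

For finite $T$, the policy can follow an optimal policy of the window MDP after step $T$. Its first $T$ steps are found by maximizing a concave quadratic in $O((mb)^T)$ variables under linear constraints.

Mastin, Jaillet and Chin [15] used randomization to reduce regret under interval costs in combinatorial problems. Quadratic regularization of action probabilities appears in [12]. Here the penalty is placed on whole histories, and this yields the exact constant.

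**Theorem 3** *In every domain satisfying (1), some abstract policy has loss at most*
$$\frac{m-1}{m-\beta}\cdot\frac{\beta\delta}{1-\beta}$$
*at every world. For all $m$, $\beta$ and $\delta$, there is such a domain in which every abstract policy loses at least this much at some world. In that domain every deterministic abstract policy loses $H\delta$ at some world.*

*Proof.* Theorem 2 with $d=0$ and $T=\infty$ gives $\delta\sum_{t\ge1}\beta^t(1-m^{-t})$, which equals the stated quantity.

For the converse, take a single cluster and two ignored variables. The first is a password that names an action and is redrawn uniformly at each step. The second is a flag that becomes permanently false as soon as the action differs from the password. The reward is $\delta$ while the flag is true, and 0 otherwise.

Start with the flag true and a uniform password. The optimal policy keeps the flag true. Under any abstract policy it is true at time $t$ with probability $m^{-t}$, so the average loss is the stated quantity. Against a deterministic abstract policy, choose an initial password that differs from its first action. $\square$

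Randomizing for only $T$ steps adds at most $\delta(\beta/m)^T$ to this bound. In the coffee domain of [4], where $m=5$, $\beta=0.9$ and $\delta=0.1$, the guarantee falls from $0.9$ to less than $0.879$.

In the password domain the flag preserves one mistake forever. When ignored variables forget, (2) makes the spans small, and it remains to control the steering gain. The idea is that one action conveys at most $\ln m$ units of information about the ignored variables. Such limits on feedback were studied by Touchette and Lloyd [20], and Russo and Zou [19] used information to bound selection bias. We also use Marton's step-by-step transport argument [14], and the contraction of relative entropy under mixing, as in Boyen and Koller [5].

Write $D(p\|q)$ for relative entropy, with natural logarithms. We need two known facts.

**(E1)** If $q$ is a product distribution and $f$ has sensitivity $c$, then for every $p$,
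$$E_pf-E_qf\le\|c\|_2\sqrt{D(p\|q)/2}.$$
This follows by combining $\ln E_qe^{\theta(f-E_qf)}\le\theta^2\|c\|_2^2/8$ [16] with the variational inequality $E_pF\le D(p\|q)+\ln E_qe^F$ and optimizing $\theta$.

**(E2)** If any two rows of a stochastic matrix $K$ are within $\rho$ in total variation, then $D(pK\|qK)\le\rho D(p\|q)$ for all $p$ and $q$ [6].

**Proposition 4** *Suppose the persistence is at most $\rho$, and let $\tau_j=\sum_{l=1}^{j-1}\rho^l$. Then*
$$\gamma_j\le\tau_j\|u\|_2\sqrt{\tfrac12\ln m}.$$
*In an uncoupled domain, $\tau_j$ may be replaced by $\sqrt{\tau_j}$.*

*Proof.* The case $j=0$ is trivial. Otherwise run $\pi^*$ for $j$ steps from a fixed world, producing the path $g$.

*General case.* For $1\le i\le j$, let $p_i$ be the conditional law of $y_i$ given $y_0,\dots,y_{i-1}$ and the whole of $g$. Let $q_i=Q_{s_{i-1},a_{i-1},s_i}(y_{i-1},\cdot)$, which is a product distribution. Put $I_i=E\,D(p_i\|q_i)$.

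Let $f_i(y)$ be the forecast from $y$ of the last $j-i$ steps of $g$. Then $f_j=R(s_j,\cdot)$, $f_0=\mu(\cdot,g)$ and $f_{i-1}(y_{i-1})=E_{q_i}f_i$. By Proposition 1, $f_i$ has a sensitivity of Euclidean norm at most $\rho^{j-i}\|u\|_2$. Telescoping, and then applying (E1) and Jensen's inequality,
$$E\big[R(w_j)-\mu(y_0,g)\big]=\sum_{i=1}^jE\big[E_{p_i}f_i-E_{q_i}f_i\big]\le\|u\|_2\sum_{i=1}^j\rho^{j-i}\sqrt{I_i/2}.\tag{5}$$

We claim that for $1\le k\le j$,
$$I_k+\dots+I_j\le(j-k)\ln m.\tag{6}$$
Condition on $w_0,\dots,w_{k-1}$, which also fixes $a_{k-1}$. Let $g'$ be the part of $g$ from $s_{k-1}$ onward, and let $\nu=\nu_{y_{k-1},g'}$. As in Theorem 2, the joint law of $g'$ and $y_k,\dots,y_j$ is $P(g')\nu\chi$. So $g'$ has probability $P(g')z(g')$, where $z(g')=E_\nu\chi$.

Given $g'$, the law of $y_k,\dots,y_j$ is $\nu\chi/z(g')$. Its relative entropy from $\nu$ is $\ln(1/z(g'))$. By the chain rule, the left side of (6) is the expectation of this quantity. By Jensen's inequality it is at most $\ln\sum_{g'}P(g')$. This equals $(j-k)\ln m$, since $g'$ has $j-k$ free actions, and the claim follows.

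By (6), $I_j=0$ and $\sum_{l=1}^rI_{j-l}\le r\ln m$ for every $r<j$. The weights $\rho^l$ are nonincreasing, so summation by parts gives $\sum_{l=1}^{j-1}\rho^lI_{j-l}\le\tau_j\ln m$. Cauchy–Schwarz then gives
$$\sum_{l=1}^{j-1}\rho^l\sqrt{I_{j-l}}\le\tau_j\sqrt{\ln m}.$$
Substituting into (5) proves the first assertion.

*Uncoupled case.* We first recall why (E2) extends to $Q=\prod_iQ^i$ when $q=\prod_iq^i$ is a product (see [18]). Let $Y$ have law $p$, and let $\bar Y$ be its update. Write $\mathcal L$ for a conditional law. Then
$$\begin{aligned}D(pQ\|qQ)&=\sum_iE\,D\big(\mathcal L(\bar Y^i\mid\bar Y^{<i})\,\|\,q^iQ^i\big)\le\sum_iE\,D\big(\mathcal L(\bar Y^i\mid Y^{<i})\,\|\,q^iQ^i\big)\\&\le\rho\sum_iE\,D\big(\mathcal L(Y^i\mid Y^{<i})\,\|\,q^i\big)=\rho\,D(p\|q).\end{aligned}\tag{7}$$
The first inequality is convexity, since $\bar Y^i$ is independent of $\bar Y^{<i}$ given $Y^{<i}$. The second is (E2).

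Let $h_i$ be the first $i$ steps of $g$. The law of $y_i$ under $\nu_{y_0,h_i}$ is a product distribution. Let $K_i$ be the expected relative entropy of $\mathcal L(y_i\mid h_i)$ from this product. The first action is fixed, so $K_1=0$.

Conditioning further on $a_i$ raises the expected relative entropy by the mutual information $I(y_i;a_i\mid h_i)\le\ln m$. Conditioning on $s_{i+1}$ then changes nothing, by (1). Applying (7),
$$K_{i+1}\le\rho\,(K_i+\ln m).$$
Hence $K_j\le\tau_j\ln m$. Now (E1) and Jensen's inequality give $\gamma_j\le\|u\|_2\sqrt{\tau_j(\ln m)/2}$. $\square$

**Theorem 5** *Suppose (1) holds and the persistence is at most $\rho\le1$. At every world, an optimal policy of the window MDP of depth $d$ has loss at most*
$$\big(\lambda+(\beta\rho)^dH\big)\|u\|_1+H\Lambda\|u\|_2\sqrt{\tfrac12\ln m},$$
*where $\Lambda=\lambda$. In an uncoupled domain one may take $\Lambda=\sqrt\lambda$. If the agent may read the whole world once, at time 0, a modified policy meets this bound without the term $\lambda\|u\|_1$.*

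*Proof.* Apply Theorem 2 with $T=0$. By (2),
$$\sum_{t\ge1}\beta^t\delta_{t\wedge d}\le\|u\|_1\Big(\sum_{t=1}^d(\beta\rho)^t+(\beta\rho)^dH\Big),$$
and the inner sum is at most $\lambda$.

For the steering gains, use Proposition 4 and $\tau_{t\wedge d}\le\tau_t$. We have
$$\sum_{t\ge1}\beta^t\tau_t=\sum_{l\ge1}\rho^l\sum_{t>l}\beta^t=H\lambda.$$
By Cauchy–Schwarz, $\sum_{t\ge1}\beta^t\sqrt{\tau_t}\le H\sqrt\lambda$.

If $y_0$ is known, replace $\widetilde R(h)$ by $\mu(y_0,h)$ for $|h|\le d$ in the proof of Theorem 2. This reward equals $Z_t$, so the span terms with $t\le d$ vanish. The policy is found by backward induction over the first $d$ steps, and it follows the window policy afterwards. $\square$

To compare with [4], fix $0<\rho<1$, $m$ and $b$. Take $N$ ignored atoms of additive utility 1 each, and suppose $H\ge\sqrt N$. With $d=\lceil\ln N/(2\ln(1/\rho))\rceil$, Theorem 5 gives loss $O(H\sqrt N)$ using $nN^{O(1)}$ windows. The bound of [4] is $H(N-K)$ after $K$ more atoms are retained. It therefore needs $n2^{N-O(\sqrt N)}$ clusters to give the same guarantee.

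In the running example, take $10^4$ uncoupled rooms worth $10^{-4}$ each, with $\rho=1/2$, $\beta=0.999$, $m=5$ and $b=2$. The bound of [4] is 999. At depth 6, Theorem 5 gives less than 26, with at most $2\cdot10^6$ windows per cluster. Bringing the original bound down to 26 would require retaining more than 9,700 further atoms.

In an uncoupled domain with additive utility, $\widetilde R(g)$ is computed one variable at a time by multiplying $d$ small matrices. In other domains one can fix any $y^\circ$ and estimate each $\mu(y^\circ,g)$ to within $\xi$ by simulation. The proof of Theorem 2 then applies with $2(\delta_j+\xi)$ in place of $\delta_j$. This doubles the $\|u\|_1$ terms of Theorem 5 and adds $2H\xi$.

### 4.4 Limits of Abstract Policies

As $d$ grows, two terms of Theorem 5 remain. Both are unavoidable, even for abstract policies that have unlimited memory and are designed with full knowledge of the domain.

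In this section ignored atoms take the values $\pm1$, and $R=\frac12\sum_iy^i$. Thus $\|u\|_1=N$ and $\|u\|_2=\sqrt N$.

**Theorem 6** *Let $\rho\le1$ and $\beta\rho\ge1/2$. Let $\Lambda$ be either $\lambda$ or $\sqrt\lambda$, and let $N\ge6\Lambda^2\lfloor\log_2m\rfloor$. There is a domain satisfying (1), with $N$ ignored atoms and persistence at most $\rho$, in which every abstract policy loses at least*
$$\frac1{500}\Big(\lambda N+H\Lambda\sqrt{\tfrac12N\ln m}\Big)$$
*at some world. For $\Lambda=\sqrt\lambda$ the domain is uncoupled.*

*Proof.* We construct one domain for each term and take whichever gives the larger loss. In both, the clusters evolve deterministically, so an abstract policy acts independently of the ignored atoms. We use a random starting world, under which every abstract policy has expected reward 0 at every step.

*First term.* There is one cluster. One action negates all the atoms, and the other actions do nothing. After the action, each atom independently keeps its value with probability $\rho$ and otherwise receives a fair random sign.

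Start with all atoms equal to one fair random sign. An agent that sees this sign can make it positive with its first action. It then earns $N\rho^t/2$ in expectation at each time $t\ge1$. The average loss is thus at least $\lambda N/2$.

*Second term.* Put
$$r=\beta\rho,\qquad\kappa=\lfloor\log_2m\rfloor,\qquad L=\lceil\lambda\rceil+1,\qquad M=\lfloor N/(\kappa L)\rfloor.$$
Since $\lambda\ge1$, we have $1/(1-r)\le L\le3\lambda$ and $M\ge N/(6\kappa\lambda)$.

The cluster is a clock that counts modulo $L$. Each clock value owns $\kappa$ groups of $M$ atoms. Any remaining atoms are redrawn fairly at every step. An action selects a subset of the current $\kappa$ groups and negates their atoms. Surplus actions are duplicates.

After the action, each grouped atom independently receives a fair random sign with probability $1-r$. Otherwise it does the following.

- If $\Lambda=\sqrt\lambda$, it keeps its value.
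- If $\Lambda=\lambda$, it copies a uniformly chosen member of its group.

The nonzero influences are $r$ on the diagonal in the first case, and $r/M$ within each group in the second. So the persistence is at most $r\le\rho$.

Start each group in the stationary distribution of this update, which is symmetric under negation. Let $B$ be the sum of a group in that distribution. The next absolute sum of a group has a law that depends only on its current absolute sum. Hence the absolute sum has the law of $|B|$ at all times, under any policy. Also, each update multiplies the expected sum by $r$.

Consider the policy that negates exactly those available groups whose sum is negative. For $1\le i\le t\wedge L$, the $\kappa$ groups handled at time $t-i$ each have expected sum $r^iE|B|$ at time $t$. Groups not yet handled have expected sum 0. Using $\beta\ge r$ and $r^L\le e^{-1}$, the average loss of an abstract policy is at least
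$$\frac\kappa2E|B|\sum_{i=1}^Lr^i\beta^{i-1}H\;\ge\;\frac\kappa2E|B|\,H\,\frac{\lambda(1-r^{2L})}{1+r}\;\ge\;\frac{\kappa H\lambda}{6}E|B|.\tag{8}$$

By Hölder's inequality, $E|B|\ge(EB^2)^{3/2}(EB^4)^{-1/2}$. In the uncoupled case $B$ is a sum of $M$ independent fair signs. Then $EB^2=M$ and $EB^4\le3M^2$, so $E|B|\ge\sqrt{M/3}$.

In the coupled case, put $\sigma^2=M/(1-r^2)$, which is at least $M\lambda/2$. The next sum $B'$ satisfies
$$E[B'^2\mid B]=M+r^2(1-1/M)B^2.$$
Stationarity and $M\ge\lambda$ give $EB^2=M/(1-r^2+r^2/M)\ge\sigma^2/2$.

Hoeffding's lemma gives $Ee^{\theta B'}\le e^{\theta^2M/2}Ee^{r\theta B}$. Iterating at stationarity, $Ee^{\theta B}\le e^{\theta^2\sigma^2/2}$. Therefore $\Pr(|B|>x)\le2e^{-x^2/(2\sigma^2)}$, and so $EB^4\le16\sigma^4$. It follows that $E|B|\ge\sigma/(8\sqrt2)\ge\sqrt{M\lambda}/16$.

In both cases
$$E|B|\ge\frac\Lambda{16}\sqrt{\frac M\lambda}\ge\frac{\Lambda}{16\lambda}\sqrt{\frac N{6\kappa}}.$$
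So (8) is at least $H\Lambda\sqrt{\kappa N}/250$. Finally, $\kappa\ge\frac12\ln m$, and the larger of the two losses is at least their average. $\square$

Memory is essential to Theorem 5, as a small example shows. Take a clock of period 3. On entering phase 1, a fair sign $e$ is displayed in the cluster for one step, and all ignored atoms are set to $e$. In phase 2 the agent may negate all the atoms. On entering phases 2 and 0, each atom keeps its value with probability $\rho$ and is otherwise redrawn fairly. This domain is uncoupled and has persistence at most $\rho$.

A policy that remembers $e$ earns $\rho^2N/2$ in expectation at each return to phase 0. A policy that depends only on the current cluster earns 0, and both earn 0 in the other phases. Starting from phase 0, the loss of the latter is at least
$$\frac{\rho^2N}{2}\cdot\frac{\beta^3}{1-\beta^3}\ge\frac{(\beta\rho)^2}{6}HN.$$
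Thus no choice of rewards or weights on the original clusters achieves the $\sqrt N$ rate.

### 4.5 Relevant Sets that are not Closed

If every ignored variable has a slight effect on a relevant atom, closure forces all of them to be retained. Our argument still applies without retaining them.

Replace $P(s,a,s')$ in (1) by $P_y(s,a,s')$, and keep the assumptions of Section 3 on the matrices $Q$. Paths and the number $b$ now refer to steps that are possible for some $y$. Let $v_i$ be the largest change in $P_y(s,a,\cdot)$, in total variation, caused by changing variable $i$ alone.

Fix any $y^\circ$. For a window $g$ of length $j$, define the reward and transition probabilities by averaging $R(s_j,y_j)$ and $P_{y_j}(s_j,a,s')$ under $\nu_{y^\circ,g}$. Let $\widetilde V$ be the optimal value function of this window MDP, and let $\Delta=\max\widetilde V-\min\widetilde V$. Note that $\Delta\le(\max R-\min R)/(1-\beta)$.

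**Theorem 7** *Suppose the persistence is at most $\rho\le1$, and put $\bar u=u+\beta\Delta v$. At every world, an optimal policy of this window MDP has loss at most*
$$2\big(1+\lambda+(\beta\rho)^dH\big)\|\bar u\|_1+2H(1+\lambda)\|\bar u\|_2\sqrt{\tfrac12\ln(mb)}.$$

*Proof.* For a window $g$ ending in $s$, let $g\cdot as'$ be the next window. Define
$$G_{g,a}(y)=R(s,y)+\beta\sum_{s'}P_y(s,a,s')\,\widetilde V(g\cdot as').$$
This function has sensitivity $\bar u$. Its average under $\nu_{y^\circ,g}$ is the optimal action value $\widetilde V(g,a)$ of the window MDP. For any policy $\pi$, telescoping gives
$$V_\pi(w_0)-\widetilde V(s_0)=\sum_{t\ge0}\beta^tE_\pi\big[G_{g_t,a_t}(y_t)-\widetilde V(g_t)\big].\tag{9}$$

Fix $t$, let $j=t\wedge d$, and condition on the history up to time $t-j$. Number the steps of the window from 0. Repeat the general case of Proposition 4, conditioning on the pair $(g,a_j)$ in place of $g$ and using $\pm G_{g,a_j}$ in place of $R(s_j,\cdot)$.

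Only (6) changes. Given the history through $a_{k-1}$ and $s_k$, the rest of the pair takes at most $(mb)^{j-k+1}$ values $c$. The joint probability of $c$ and $y_k,\dots,y_j$ is at most $\nu(y_k,\dots,y_j)$, where $\nu$ is the law of the chain along the corresponding path. So the conditional law given $c$ has density at most $1/\Pr(c)$ with respect to $\nu$. Hence $I_k+\dots+I_j$ is at most the entropy of $c$, which is at most $(j-k+1)\ln(mb)$.

The summation by parts now starts at $l=0$, and it yields $1+\tau_j$ in place of $\tau_j$. By Proposition 1, starting the forecast from $y^\circ$ instead of the true value changes it by at most $\rho^j\|\bar u\|_1$. Therefore, for every policy,
$$\Big|E_\pi\big[G_{g_t,a_t}(y_t)-\widetilde V(g_t,a_t)\big]\Big|\le\rho^j\|\bar u\|_1+(1+\tau_j)\|\bar u\|_2\sqrt{\tfrac12\ln(mb)}.$$
The last term is absent when $t=0$.

We have $\widetilde V(g_t,a_t)\le\widetilde V(g_t)$ under $\pi^*$, with equality under the window policy. Subtract the two instances of (9), and sum as in Theorem 5. $\square$

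Bounds based on worst-case transition error [1, 7, 13] depend on the variation of $P_y$ over a whole cluster, which can be as large as $\|v\|_1$. In Theorem 7, the cost per step that survives as $d$ grows depends on $\|v\|_2$.

## 5 Concluding Remarks

The utility span combines three sources of loss. The first is ignorance of the starting world, which is paid for only once if the ignored variables forget. The second is the predictable effect of recent behavior, which memory removes. The third is the ability of a fully informed agent to exploit chance fluctuations. Under the assumptions of Section 3, this last cost is governed by the Euclidean norm of the utilities and the logarithm of the number of actions. Without further assumptions, Theorem 3 gives the exact worst case for abstract policies.

The method combines naturally with that of [4]. Atoms that carry large utility or that never forget should be retained, and a window can then account for the many minor ones.

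Several questions remain. The number of windows grows exponentially with the forgetting time, and we have not shown that this size is optimal. Theorem 6 covers equal weights only, and we have no matching lower bound for the transition terms of Theorem 7. We have also not tested the method experimentally.
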